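\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bx}{\bar{x}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\spn}{span}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{asump}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{From fast tracks to partial smoothness:\\ a direct proof for prox-regular functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nonsmooth function may be smooth along a manifold, and fast tracks and partial smoothness are two ways of describing this. Liu, Eberhard and Luo introduced a local U-Lagrangian for prox-regular functions and gave conditions under which a fast track is a manifold of partial smoothness. We prove their theorem, with fewer hypotheses, by comparing the function with an ordinary smooth Lagrangian. No subdifferential calculus is needed. A separate short argument gives the strict differentiability of the U-Lagrangian at the origin. We also correct the statement of the reverse implication.
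\end{abstract}
\textbf{Keywords} UV-decomposition, U-Lagrangian, prox-regularity, fast track, partial smoothness

\section{Introduction}
The kinks of a nonsmooth function at a point often occur in only some directions. For a convex function, Lemar\'echal, Oustry and Sagastiz\'abal \cite{LOS} collected these directions in a subspace $\cV$ and minimized over it. The result is the U-Lagrangian, a function on $\cU=\cV^\perp$ that is differentiable at the origin. A smooth trajectory of minimizers along which the function is smooth is called a \emph{fast track} \cite{MS}. Lewis \cite{Lewis} described similar geometry through the axioms of \emph{partial smoothness}, and Hare \cite{Hare} showed that the two notions agree in the convex case. For prox-regular functions, Hare and Poliquin \cite{HP} convexified the minimization with a quadratic term, whereas Liu, Eberhard and Luo \cite{LEL} confined it to a ball. The latter construction is studied further in \cite{ELL,LEL2,Liu}.

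The main result of \cite{LEL}, its Theorem 7, says that under suitable assumptions a prox-regular function is partly smooth relative to a fast track. The proof there first establishes that the U-Lagrangian is strictly differentiable at the origin, and then recovers subgradients of $f$ from its gradient. It uses the subdifferential formula for marginal functions, sum and chain rules with qualification conditions, and a subderivative criterion for strict differentiability.

In this paper all of these tools are replaced by one observation. Write the track as the constraint $w=v(u)$, and form the classical Lagrangian of this constraint. The definition of a fast track then says that this smooth function lies below $f$ and touches it along the track. Its gradients are therefore subgradients of $f$, and they vary continuously. This gives \cite[Theorems 6 and 7]{LEL} in full, as Theorem~\ref{th:main} below. Apart from the definitions and three standard facts, the proof needs only Lemma~\ref{lem:sharp}. Three hypotheses of \cite{LEL} are dropped: prox-regularity of the epigraph, local minimality of the base point, and the interiority condition in its Assumption 5.

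Two further results, neither used for Theorem~\ref{th:main}, complete the picture. Theorem~\ref{th:diff} obtains the strict differentiability in \cite[Theorem 4]{LEL} from a single penalized minimization. Theorem~\ref{th:conv} passes from partial smoothness to a fast track. That implication is false in the generality stated in \cite[Theorem 5]{LEL}, as two examples show, so we prove it under additional hypotheses. All numbering and all comments on \cite{LEL} refer to the 2015 preprint; we have not compared it with the later journal article \cite{LEL2}.

Our notation is as follows. The closed ball with center $x$ and radius $r$ is $B(x,r)$, and $B_E(0,r)=E\cap B(0,r)$ for a subspace $E$. The orthogonal projections of $z$ onto $\cU$ and $\cV$ are $z_{\cU}$ and $z_{\cV}$. The letters $u$ and $w$ denote elements of $\cU$ and $\cV$ respectively. The adjoint of a linear map $A$ is $A^*$, and $k\geq1$ throughout.

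\section{Preliminaries}
Let $f\colon\R^n\to\R\cup\{+\infty\}$ be lower semicontinuous (l.s.c.) and finite at $x$. A vector $z$ is a \emph{regular subgradient}, written $z\in\hat\partial f(x)$, if
\begin{equation}\label{eq:reg}
f(x')\geq f(x)+\ip{z,x'-x}+o(\nm{x'-x}).
\end{equation}
The \emph{limiting subdifferential} $\partial f(x)$ consists of the limits of sequences $z^j\in\hat\partial f(x^j)$ with $x^j\to x$ and $f(x^j)\to f(x)$. The function is \emph{subdifferentially regular} at $x$ if its epigraph is Clarke regular at $(x,f(x))$. We use the following facts. The first two are immediate from the definitions, and the third is contained in \cite[Corollary 8.11]{RW}.
\begin{itemize}
\item[(F1)] If $\psi$ is differentiable at $x$ and $f-\psi$ has a local minimum at $x$, then $\nabla\psi(x)\in\hat\partial f(x)\subset\partial f(x)$.
\item[(F2)] If $z^j\in\partial f(x^j)$ and $(x^j,f(x^j),z^j)\to(x,f(x),z)$, then $z\in\partial f(x)$. In particular $\partial f(x)$ is closed.
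\item[(F3)] If $f$ is subdifferentially regular at $x$, then $\partial f(x)=\hat\partial f(x)$.
\end{itemize}

\begin{definition}[\cite{PR}]
The function $f$ is \emph{prox-regular} at $\bx$ for $g\in\partial f(\bx)$, with constants $\bar\epsilon$ and $\rho$, if
\begin{equation}\label{eq:prox}
f(x')\geq f(x)+\ip{z,x'-x}-\frac\rho2\nm{x'-x}^2\qquad\text{for all }x'\in B(\bx,\bar\epsilon)
\end{equation}
whenever $z\in\partial f(x)$, $\nm{z-g}<\bar\epsilon$, $\nm{x-\bx}<\bar\epsilon$ and $f(x)<f(\bx)+\bar\epsilon$.
\end{definition}

\section{U-Lagrangian}
Our standing hypothesis consists of Assumptions 1 and 2 of \cite{LEL}, without the condition on the epigraph.

\begin{asump}\label{as:prox}
The function $f$ is proper, l.s.c.\ and finite at $\bx$. There are numbers $\bar\epsilon>\epsilon>0$ and $\rho\in\,]0,2[$ such that $f$ is prox-regular at $\bx$ for every $g\in\partial f(\bx)$ with constants $\bar\epsilon$ and $\rho$.
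\end{asump}

In this section $\cV$ may be any subspace of $\R^n$, and $\cU=\cV^\perp$. Put
\[
D=\{g\colon g+B_{\cV}(0,\epsilon)\subset\partial f(\bx)\}.
\]
An open ball, as used in \cite{LEL}, gives the same set because $\partial f(\bx)$ is closed.

\begin{definition}[\cite{LEL}]
For $g\in D$, the \emph{U-Lagrangian} is
\[
L_\epsilon(u;g)=\min_{w\in B_{\cV}(0,\epsilon)}\{f(\bx+u+w)-\ip{g,w}\},\qquad u\in\cU,
\]
and $W(u;g)$ is the set of minimizers. This set is nonempty since $f$ is l.s.c.
\end{definition}

The following estimate is a variant of those in \cite[Theorem 2]{LEL} and \cite[Lemma 18]{ELL}.

\begin{lemma}\label{lem:sharp}
Let Assumption~\ref{as:prox} hold, let $g\in D$, and put $c=(1-\rho/2)\epsilon>0$. If $\nm u\leq\bar\epsilon-\epsilon$ and $\nm w\leq\epsilon$, then
\begin{equation}\label{eq:sharp}
f(\bx+u+w)\geq f(\bx)+\ip{g,u+w}+c\nm w-\nm u^2.
\end{equation}
In particular $W(0;g)=\{0\}$ and $L_\epsilon(0;g)=f(\bx)$.
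\end{lemma}
\begin{proof}
Use \eqref{eq:prox} with $x=\bx$ and $z=g+\epsilon w/\nm w\in\partial f(\bx)$, or $z=g$ if $w=0$, and note that $\frac\rho2\nm{u+w}^2\leq\nm u^2+\frac\rho2\epsilon\nm w$. The last assertion is the case $u=0$.
\end{proof}

\section{UV decomposition}
For the rest of the paper the subspaces are those of \cite{LOS}.

\begin{definition}
Suppose $\partial f(\bx)\neq\emptyset$. The \emph{UV-decomposition} at $\bx$ is given by
\[
\cV=\spn\{z-z'\colon z,z'\in\partial f(\bx)\},\qquad\cU=\cV^\perp.
\]
\end{definition}

All subgradients at $\bx$ now have the same $\cU$-component, and $D$ is the set called the $\epsilon$-relative interior of $\partial f(\bx)$ in \cite{LEL}. To differentiate $L_\epsilon$ we penalize by a small multiple of the norm, as in the Pasch--Hausdorff envelope \cite[Example 9.11]{RW}, and show that the penalty is exact.

\begin{theorem}\label{th:diff}
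Let Assumption~\ref{as:prox} hold and let $g\in D$. Then $L_\epsilon(\cdot\,;g)$ is finite near $0$ and strictly differentiable at $0$, with gradient $g_{\cU}$.
\end{theorem}
\begin{proof}
After replacing $f$ by $f(\bx+\cdot)-f(\bx)-\ip{g,\cdot}$, we may assume that $\bx=0$, $f(0)=0$ and $g=0$. Then $\partial f(0)\subset\cV$. Write $L=L_\epsilon(\cdot\,;0)$ and fix $\eta\in\,]0,\bar\epsilon-\epsilon]$. For $a\in\cU$, let $x^a=u^a+w^a$ minimize
\[
f(u+w)+2\eta\nm{u-a}\qquad\text{subject to }\nm u\leq\eta,\ \nm w\leq\epsilon.
\]
From \eqref{eq:sharp} and comparison with the origin,
\[
c\nm{w^a}-\eta\nm{u^a}\leq f(x^a)\leq2\eta\nm a-2\eta\nm{u^a-a}\leq4\eta\nm a-2\eta\nm{u^a}.
\]
Hence $x^a\to0$ and $f(x^a)\to0$ as $a\to0$, and the constraints are inactive for small $a$. If $u^a\neq a$ for such an $a$, then (F1) shows that $f$ has the subgradient $2\eta(a-u^a)/\nm{a-u^a}\in\cU$ at $x^a$. This cannot happen along a sequence $a\to0$, for (F2) would give a vector of length $2\eta$ in $\cU\cap\partial f(0)\subset\cU\cap\cV$.

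So $u^a=a$ for all small $a$, and the minimality of $x^a$ yields
\[
L(a)\leq f(x^a)\leq L(u)+2\eta\nm{u-a}\qquad\text{whenever }\nm u\leq\eta.
\]
Taking $u=0$ shows that $L$ is finite near $0$. Exchanging $a$ and $u$ gives $|L(a)-L(u)|\leq2\eta\nm{a-u}$ for all $a,u$ near $0$. As $\eta$ is arbitrarily small, $L$ is strictly differentiable at $0$ with gradient $0$.
\end{proof}

\begin{remark}
The proof in \cite{LEL} relies on the strict differentiability of $u\mapsto f(\bx+u)$ (Proposition 11 there). This can fail: for the indicator function of $\{(u,w)\in\R^2\colon w\geq u^2\}$ and $\bx=0$, the restriction is finite only at $0$. The proof above covers such functions.
\end{remark}

\section{Fast track}
We now recall the two notions of smooth substructure and prove the implications between them.

\begin{definition}[$\cC^k$ fast track \cite{MS,LEL}]\label{def:ft}
Let $\delta>0$ and $v\colon\cU\to\cV$. The set $\{\bx+u+v(u)\colon\nm u<\delta\}$ is a \emph{$\cC^k$ fast track} if, on some neighborhood of $u=0$,
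\begin{itemize}
\item[(a)] $v$ is $\cC^k$ and $v(u)\in W(u;g)$ for every $g\in D$;
\item[(b)] $L_\epsilon(\cdot\,;\hat g)$ is $\cC^k$ for some $\hat g\in D$.
\end{itemize}
\end{definition}

In \cite{LEL} the point $\bx$ is also required to be a local minimizer, which we shall not need.

A set $\cM\ni\bx$ is a \emph{$\cC^k$ manifold} around $\bx$ if it coincides near $\bx$ with the zero set of a $\cC^k$ map whose derivative at $\bx$ is surjective. The kernel of this derivative is the tangent space $T_{\cM}(\bx)$.

\begin{definition}[$\cC^k$-partly smooth function \cite{Lewis}]\label{def:ps}
Let $\cM$ be a $\cC^k$ manifold around $\bx$. The function $f$ is \emph{$\cC^k$-partly smooth} at $\bx$ relative to $\cM$ if
\begin{itemize}
\item[(i)] $f$ agrees on $\cM$, near $\bx$, with a $\cC^k$ function defined around $\bx$;
\item[(ii)] $f$ is subdifferentially regular at $x$ and $\partial f(x)\neq\emptyset$, for all $x\in\cM$ near $\bx$;
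\item[(iii)] $T_{\cM}(\bx)=\cU$, that is, the normal space to $\cM$ at $\bx$ is $\cV$;
\item[(iv)] $\partial f$ is continuous at $\bx$ relative to $\cM$.
\end{itemize}
\end{definition}

Property (iv) means that, for each sequence $x^j\to\bx$ in $\cM$, all cluster points of sequences $z^j\in\partial f(x^j)$ lie in $\partial f(\bx)$ (outer semicontinuity), and each element of $\partial f(\bx)$ is the limit of such a sequence, defined for large $j$ (inner semicontinuity).

We first start from partial smoothness. The argument is of the kind used to identify active manifolds \cite{HL}. It is closest to that of Wu, Lee and Xie \cite[Lemma 3.5 and Theorem 3.6]{WLX}; the only additions are that $g$ varies and the radius $\epsilon$ is prescribed.

\begin{theorem}\label{th:conv}
Let Assumption~\ref{as:prox} hold, with $\partial f(\bx)$ bounded and $D\neq\emptyset$. If $f$ is $\cC^k$-partly smooth at $\bx$ relative to $\cM$, then $\cM$ contains a $\cC^k$ fast track.
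\end{theorem}
\begin{proof}
By (iii) and the implicit function theorem, $\cM$ is parametrized near $\bx$ by $G(u)=\bx+u+v(u)$, where $v$ is $\cC^k$, takes values in $\cV$ and satisfies $v(0)=0$. It suffices to show that $W(u;g)=\{v(u)\}$ for all $g\in D$ and all $u$ in a fixed neighborhood of $0$. Indeed, $L_\epsilon(u;g)=f(G(u))-\ip{g,v(u)}$ is then $\cC^k$ by (i).

If this fails, there are $u^j\to0$, $g^j\in D$, unit vectors $d^j\in\cV$ and numbers $t_j>0$ with $v(u^j)+t_jd^j\in W(u^j;g^j)$. The vectors $g^j+\epsilon d^j$ lie in the compact set $\partial f(\bx)$, so we may assume that they converge to some $z\in\partial f(\bx)$. By (iv) there are $z^j\in\partial f(G(u^j))$ with $z^j\to z$. Since $f(G(u^j))\to f(\bx)$, inequality \eqref{eq:prox} applies for large $j$. Together with the definition of $W$ it gives
\[
t_j\ip{z^j,d^j}-\frac\rho2t_j^2\leq f(G(u^j)+t_jd^j)-f(G(u^j))\leq t_j\ip{g^j,d^j}.
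\]
Thus $\ip{z^j-g^j,d^j}\leq\frac\rho2t_j\leq\frac\rho2(\epsilon+\nm{v(u^j)})$. In the limit $\epsilon\leq\rho\epsilon/2$, contrary to $\rho<2$.
\end{proof}

\begin{remark}
In \cite[Theorem 5]{LEL} this conclusion is stated for every $\cC^2$-partly smooth function at a local minimizer. However, neither prox-regularity nor boundedness can be omitted. In both examples below $\bx=0$ is a global minimizer, and $\cM$ contains no fast track for any $\epsilon>0$.

(1) Let $f(u,w)=\min\{u^2+|w|,\,|w-2u^2|\}$ on $\R^2$, and let $\cM$ be the $u$-axis. Near $(u,0)$ with $u\neq0$, the function equals $u^2+|w|$. Near the origin it equals $|w|+O(u^2)$, and on $\{|u|\leq s\}$ it is $1$-Lipschitz in $w$ and $4s$-Lipschitz in $u$. Hence $\partial f(u,0)=\hat\partial f(u,0)=\{2u\}\times[-1,1]$ for every $u$, and $f$ is $\cC^2$-partly smooth relative to $\cM$. If $D$ is nonempty, it contains $0$. But $f(u,2u^2)<f(u,0)$, so $0\notin W(u;0)$ for small $u\neq0$. Compare the example in \cite[Section 7]{Lewis}.

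(2) Let $f$ be the indicator function of the closed convex set
\[
\{(u,w_1,w_2)\in\R^3\colon w_1\geq(u+w_2)^2,\ w_2\geq0\},
\]
so that Assumption~\ref{as:prox} holds. The cone $\partial f(u,u^2,0)$ is generated by $(2u,-1,2u)$ and $(0,0,-1)$, and $f$ is $\cC^2$-partly smooth relative to $\cM=\{(u,u^2,0)\colon u\in\R\}$. For all $t\geq\epsilon$ we have $g=(0,-t,-\epsilon)\in D$. Fix $u\in[-\epsilon,0[$. The function minimized in $L_\epsilon(u;g)$ equals $tu^2$ at $w=(u^2,0)$ and $\epsilon|u|$ at $w=(0,-u)$. So $(u^2,0)\notin W(u;g)$ for large $t$.
\end{remark}

We turn to the main theorem. From here on $\cM$ is a fast track. The next two hypotheses are Assumptions 6 and 7 of \cite{LEL}.

\begin{asump}\label{as:bdry}
For each $g\in\partial f(\bx)\setminus D$ and each sequence $x^j\to\bx$ in $\cM$, there are $z^j\in\partial f(x^j)$, for large $j$, such that $z^j_{\cV}\to g_{\cV}$.
\end{asump}

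\begin{asump}\label{as:reg}
For all $x\in\cM$ near $\bx$, the function $f$ is subdifferentially regular at $x$ and $\partial f(x)\neq\emptyset$.
\end{asump}

\begin{theorem}\label{th:main}
Let $\cM$ be a $\cC^k$ fast track and let Assumptions~\ref{as:prox}--\ref{as:reg} hold. Then $\cM$ is a $\cC^k$ manifold around $\bx$, and $f$ is $\cC^k$-partly smooth at $\bx$ relative to $\cM$.
\end{theorem}
\begin{proof}
Write points near $\bx$ as $x=\bx+u+w$. By Lemma~\ref{lem:sharp}, $v(0)=0$. Near $\bx$, the set $\cM$ is the zero set of the $\cC^k$ map $x\mapsto w-v(u)$, whose derivative is onto $\cV$. So $\cM$ is a $\cC^k$ manifold around $\bx$. On $\cM$ we have $f(x)=\varphi(u)$, where
\[
\varphi(u):=f(\bx+u+v(u))=L_\epsilon(u;\hat g)+\ip{\hat g,v(u)}
\]
is $\cC^k$. This proves (i), and (ii) is Assumption~\ref{as:reg}.

For $y\in\cV$, consider the Lagrangian and its gradient in $x$:
\[
\ell(x,y)=\varphi(u)+\ip{y,w-v(u)},\qquad
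\nabla\ell(x,y)=\big(\nabla\varphi(u)-\nabla v(u)^*y\big)+y.
\]
The gradient is continuous in $(x,y)$, and its $\cV$-component is $y$. We claim that, for all $x\in\cM$ near $\bx$,
\begin{align}
g\in D&\quad\Longrightarrow\quad\nabla\ell(x,g_{\cV})\in\partial f(x),\label{eq:A}\\
z\in\partial f(x)&\quad\Longrightarrow\quad z=\nabla\ell(x,z_{\cV}).\label{eq:B}
\end{align}
The condition $v(u)\in W(u;g)$ says that $f\geq\ell(\cdot,g_{\cV})$ on a neighborhood of $\bx$. Equality holds on $\cM$, so (F1) gives \eqref{eq:A}. In \eqref{eq:B}, the subgradient $z$ is regular by (F3). Putting $x'=\bx+u'+v(u')$ in \eqref{eq:reg}, we get
\[
\varphi(u')\geq\varphi(u)+\ip{z_{\cU}+\nabla v(u)^*z_{\cV},\,u'-u}+o(\nm{u'-u}).
\]
As $\varphi$ is differentiable, $\nabla\varphi(u)=z_{\cU}+\nabla v(u)^*z_{\cV}$, which is \eqref{eq:B}.

At $x=\bx$, this identity shows that $\nabla v(0)^*z_{\cV}=\nabla\varphi(0)-z_{\cU}$ is the same for all $z\in\partial f(\bx)$. Hence $\nabla v(0)^*$ vanishes on the differences of subgradients, which span $\cV$. So $\nabla v(0)=0$ and $T_{\cM}(\bx)=\cU$. This proves (iii).

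For (iv), let $x^j\to\bx$ in $\cM$. Then $f(x^j)\to f(\bx)$ by (i), and (F2) gives outer semicontinuity. Now let $g\in\partial f(\bx)$. There are $z^j\in\partial f(x^j)$ with $z^j_{\cV}\to g_{\cV}$, by \eqref{eq:A} if $g\in D$ and by Assumption~\ref{as:bdry} otherwise. Using \eqref{eq:B} at $x^j$ and at $\bx$, we conclude that
\[
z^j=\nabla\ell(x^j,z^j_{\cV})\to\nabla\ell(\bx,g_{\cV})=g.\qedhere
\]
\end{proof}

\begin{remark}
Except for property (ii), the proof uses Assumption~\ref{as:reg} only through the equality $\partial f=\hat\partial f$ on $\cM$ near $\bx$. That equality is Assumption 4 of \cite{LEL}, so the case $k=1$ also proves the inner semicontinuity result \cite[Theorem 6]{LEL}.

Identity \eqref{eq:B} is \cite[Proposition 2.2]{Lewis} in graph coordinates, and it is used in \cite{LEL} as well. The fact that a common minimizer yields subgradients with prescribed $\cV$-component appears in \cite{LEL} and \cite[Proposition 5]{ELL}. The simplification lies in reading these subgradients off the minorant $\ell$, and in identifying their limit by \eqref{eq:B} instead of Theorem~\ref{th:diff}.
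\end{remark}

\begin{remark}
Assumptions~\ref{as:bdry} and~\ref{as:reg} follow from partial smoothness, so they are necessary for the conclusion of Theorem~\ref{th:main}. Assumption~\ref{as:bdry} is not automatic, even for finite convex functions. Take $f(u,w)=\max\{|w|,\,u^2+|w|/2\}$, $\bx=0$ and $\epsilon=1/2$. Then $\partial f(0)=\{0\}\times[-1,1]$, $D=\{0\}\times[-\frac12,\frac12]$, and the $u$-axis is a fast track. Yet $\partial f(u,0)=\{2u\}\times[-\frac12,\frac12]$ for $u\neq0$.
\end{remark}

\end{document}
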